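\documentclass[conference,10pt]{IEEEtran}
\usepackage{framed,amsmath,amssymb,cite}
\newtheorem{theorem}{{\bf Theorem}}
\newtheorem{lemma}{{\bf Lemma}}
\newtheorem{corollary}{{\bf Corollary}}
\newcommand{\EX}[1]{\mathbb{E}\left[{#1}\right]}
\newcommand{\pr}[1]{\mathbf{P}\left[#1\right]}
\newcommand{\AG}{A^{\text{ave}}_{\text{G/G/}\infty}}
\newcommand{\AD}{A^{\text{ave}}_{\text{D/G/}\infty}}
\newcommand{\Fb}{\overline{F}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Can Chaos Minimize Age of Information?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A source that receives no feedback is usually advised to send its updates periodically, in order to keep the age of information (AoI) small. We test this advice in the infinite server queue, by minimizing the average age over all stationary update generation processes of a given rate. We show that the optimal process can be chaotic. For any nonempty, closed, shift invariant set of binary sequences, we construct a bounded service time distribution and a rate, such that a process of that rate is optimal if and only if its inter-generation times encode a sequence from the set. In particular, there is a queue with i.i.d. service times whose optimal generation process is unique and has positive entropy. No periodic or quasi-periodic pattern, and no time sharing between such patterns, is optimal for it. These distributions are finely tuned, and we also prove results in favor of periodic generation. It is always within half a period of the minimum age. It is optimal among renewal processes when the service time density is nonincreasing on its support. It is optimal among all stationary processes for Pareto, log-normal, and Weibull service with a sufficiently heavy tail.
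\end{abstract}

\section{Introduction}
\label{sec:intro}
Sensors, vehicles, and controllers often report their state over a network that delays packets at random, reorders them, and returns no acknowledgments. What matters to the receiver is how recent its knowledge is. This is measured by the age of information (AoI), which is the current time minus the time stamp of the newest update received~\cite{kaul,survey}. The only decision left to such a source is when to generate its updates.

For packet delay, the corresponding question has a classical answer. In a first come first serve (FCFS) queue, periodic arrivals minimize the mean delay among arrival processes of the same rate, whatever the service time distribution~\cite{hajek83}. In related problems where constraints rule out exact periodicity, the optimum is a most regular sequence, which is periodic or quasi-periodic~\cite{hajek85}.

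Talak, Karaman, and Modiano~\cite{tkm} asked whether determinacy also minimizes age. They studied FCFS queues, preemptive last come first serve queues, and the infinite server queue G/G/$\infty$. On the service side, their answer can be negative: in the G/G/$\infty$ queue, deterministic service is the worst, and heavy tailed service approaches the minimum age; see also~\cite{tm}. On the generation side, all their results favor periodic updates. These results concern single server queues with exponential or deterministic service, and related comparisons are given in~\cite{inoue19,soysal}.

The generation side of the G/G/$\infty$ queue was not resolved in~\cite{tkm}. This queue is the basic model of a network that reorders packets~\cite{kam}. Inoue~\cite{inoue20} derived its age distribution, and compared periodic with Poisson generation. Optimal sampling rules have been characterized in other models, both with feedback~\cite{sun} and without it~\cite{wegener}. To our knowledge, however, no published result says what an optimal generation process for the G/G/$\infty$ queue must look like. Since the service times are i.i.d. and the source learns nothing, one expects a constant period, or at worst some repeating or quasi-periodic pattern.

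Our main result, Theorem~\ref{thm:main}, shows that no such structure holds in general. Given any nonempty, closed, shift invariant set of binary sequences, we construct a bounded service time distribution for which, at a suitable rate, the optimal processes are exactly those that encode sequences from this set. As a consequence, the optimal process can be unique and have positive entropy. Its inter-generation times, recorded to a suitable finite precision, then cannot be predicted from their entire past.

We also identify conditions under which determinacy does minimize age. Periodic generation is optimal among renewal processes, at every rate, if the service time density is nonincreasing on its support. It is optimal among all stationary processes if, in addition, a truncated mean of the service time is small compared to the period. It is also optimal among all stationary processes for the three heavy tailed families of~\cite{tkm}, once the tail is heavy enough. For every service time distribution, it loses at most half a period. Theorem~\ref{thm:main} is therefore a statement about the structure of the exact optimum, and not about a large gain in age.

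Theorems that realize a prescribed behavior as an optimum are known in economic dynamics~\cite{boldrin} and in ergodic optimization~\cite{jenkinson}, and they suggested the form of our result. There, the cost function can be chosen freely. Here the cost is the average age, and the only freedom is one distribution on the real line. Our proof borrows the ideas of shadowing and of cohomologous functions from hyperbolic dynamics~\cite{bowen}, and that of smooth extension from Whitney~\cite{whitney}. We prove the versions that we need.

Section~\ref{sec:age} describes the model. Section~\ref{sec:yes} gives the results in favor of periodic generation, and Section~\ref{sec:no} the results against it. Section~\ref{sec:conclusion} concludes.

\section{Age of Information}
\label{sec:age}
Packet $i\in\Z$ is generated at time $t_i$ and delivered at time $t_i+S_i$. The service times $S_i\geq 0$ are i.i.d., with distribution $F_S$ and finite mean $1/\mu$, and are independent of the generation times. We write $\Fb=1-F_S$. The age at time $t$ is
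\begin{equation}\nonumber
A(t)=t-\max\{t_i : t_i+S_i\leq t\}.
\end{equation}

A \emph{generation process} of rate $\lambda$ is a stationary, simple, almost surely nonempty point process $\{t_i\}$ of intensity $\lambda$. Let $X_i=t_i-t_{i-1}$ be the inter-generation time, or \emph{gap}, before packet $i$. Seen from a typical packet, the gaps form a stationary sequence of positive random variables with mean $1/\lambda$. Every such sequence comes from exactly one generation process~\cite{baccelli}. Expectations involving the $X_i$ always refer to this stationary sequence. We do not assume ergodicity, so time sharing between different schedules is allowed.

The process is \emph{periodic} if $X_i=1/\lambda$ for all $i$, \emph{cyclic} if the gaps repeat one fixed finite pattern, and \emph{renewal} if they are i.i.d. Its \emph{entropy} is the Kolmogorov--Sinai entropy of the gap sequence, that is, the supremum of the entropy rates of its finite quantizations. Cyclic and quasi-periodic processes, and their mixtures, have zero entropy.

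By stationarity, the average age is $\EX{A(0)}$. We denote it by $\AG$, and by $\AD$ for the periodic process of the same rate. A process is \emph{optimal} if no generation process of the same rate has a smaller average age. The following expression was obtained for renewal generation in~\cite{tkm}.
\begin{framed}
\begin{lemma}
\label{lem:age}
For every generation process,
\begin{equation}\nonumber
\AG=\lambda\,\EX{\tfrac12X_0^2+X_0D_0},
\end{equation}
where $D_i=\min_{l\geq0}\{X_{i+1}+\cdots+X_{i+l}+S_{i+l}\}$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
We have $A(x)>x$ if and only if no packet generated in $[0,x]$ is delivered by time $x$. By stationarity,
\begin{equation}\label{eq:tail}
\pr{A(0)>x}=\pr{\min_{t_l\geq0}\,(t_l+S_l)>x}.
\end{equation}
By the Palm inversion formula~\cite{baccelli}, the minimum has mean $\lambda\,\mathbb{E}\big[\int_0^{X_0}(r+D_0)\,dr\big]$.
\end{IEEEproof}
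The age is infinite unless $\EX{X_0^2}<\infty$, which we assume from now on. We write $D_i^\ast$ for the value of $D_i$ when all gaps are replaced by $1/\lambda$. Thus $\AD=\frac{1}{2\lambda}+\EX{D_0^\ast}$.

\section{When Determinacy Minimizes Age}
\label{sec:yes}
We begin with a simple bound on what any generation process can gain over the periodic one.
\begin{framed}
\begin{theorem}
\label{thm:half}
For every service time distribution and every generation process of rate $\lambda$,
\begin{equation}\nonumber
\AD\leq\AG+\frac{1}{2\lambda}.
\end{equation}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Using~\eqref{eq:tail}, Jensen's inequality, Campbell's formula, and the monotonicity of $\Fb$,
\begin{align}
\pr{A(0)>x}&=\mathbb{E}\Big[\prod_{t_l\in[0,x]}\Fb(x-t_l)\Big]\geq e^{\lambda\int_0^x\log\Fb(u)du}\nonumber\\
&\geq\prod_{l\geq0}\Fb(x-l/\lambda)=\pr{D_0^\ast>x}.\nonumber
\end{align}
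Integrating over $x$ gives $\AG\geq\EX{D_0^\ast}$.
\end{IEEEproof}

For exact optimality, we need an identity. Choose the time unit so that $\lambda=1$, suppose that $\Fb(1)<1$, and define, for $z\geq0$,
\begin{equation}\nonumber
b(z)=\sum_{n\geq0}\prod_{i=0}^{n}\Fb(z+i),\qquad \phi(z)=z+b(1+z).
\end{equation}
The function $b$ is bounded and nonincreasing, and
\begin{equation}\label{eq:b}
b(z)=\Fb(z)\left(1+b(z+1)\right).
\end{equation}
\begin{framed}
\begin{lemma}
\label{lem:identity}
Let $\lambda=1$, $\Fb(1)<1$, and $\delta=X_1-1$. Then
\begin{equation}\nonumber
\AG-\AD=\EX{\tfrac12\delta^2+\delta\,\phi(D_1)-\Gamma},
\end{equation}
where $\Gamma=\int_{X_1}^{1}\left[b(r+D_1)-b(1+D_1)\right]dr$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
Let $B(z)=\int_0^zb(u)du$. For a constant $r\geq0$ and $M=\min(S_0,r)$,~\eqref{eq:b} gives
\begin{align}
\EX{M+B(1+M)}&=B(1)+\int_0^r\Fb(z)(1+b(1+z))dz\nonumber\\
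&=B(1)+B(r).\nonumber
\end{align}
Now $D_0=\min(S_0,X_1+D_1)$, where $S_0$ is independent of $X_1+D_1$. Also, $D_0$ and $D_1$ have the same distribution. Hence
\begin{align}
\EX{D_1}&=B(1)+\EX{B(X_1+D_1)-B(1+D_1)}\nonumber\\
&=B(1)+\EX{\delta\,b(1+D_1)-\Gamma}.\nonumber
\end{align}
In particular, $\AD=\frac12+B(1)$. By Lemma~\ref{lem:age}, $\AG=\frac12+\EX{\frac12\delta^2+\delta D_1+D_1}$, and the result follows.
\end{IEEEproof}

\begin{framed}
\begin{theorem}
\label{thm:concave}
Let $a$ be the smallest point in the support of $F_S$, and let $F_S$ be concave on $[a,\infty)$.
\begin{enumerate}
\item At every rate, periodic generation minimizes the average age among renewal processes.
\item If $\tau\triangleq\lambda\,\EX{\min(S_0-a,1/\lambda)}\leq1/5$, then periodic generation is the only optimal process of rate $\lambda$.
\end{enumerate}
\end{theorem}
\end{framed}
\begin{IEEEproof}
Subtracting $a$ from the service times lowers every average age by $a$. We may therefore take $a=0$ and $\lambda=1$, and then $\Fb(1)<1$. Products of nonnegative, nonincreasing, convex functions are convex, so $b$ is convex. By~\eqref{eq:b},
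\begin{equation}\label{eq:step}
b(z)-b(z+1)\leq\Fb(z)\leq1.
\end{equation}
Thus the slope of $b$ on $[1,\infty)$ lies in $[-1,0]$, and $\phi$ is $1$-Lipschitz.

By convexity, $g(r)=[b(r+D_1)-b(1+D_1)]/(1-r)$ is nonincreasing. Since $\delta\geq-1$,
\begin{equation}\nonumber
\Gamma=\delta^2\int_0^1u\,g(1+\delta u)\,du\leq\delta^2\int_0^1(1-r)\,g(r)\,dr.
\end{equation}
For $0\leq r<1$,~\eqref{eq:step} gives both $g(r)\leq g(0)\leq1$ and $(1-r)g(r)\leq\Fb(r)$. Hence $\Gamma\leq\beta\delta^2$, with $\beta=\min(\frac12,\tau)$. For a renewal process, $\delta$ is independent of $D_1$ and has mean zero. Part 1 now follows from Lemma~\ref{lem:identity}.

For part 2, let $\xi_i$ be the conditional mean of $|D_i-D_i^\ast|$ given the gaps. Averaging over $S_0$ alone, the mean of $|D_0-D_0^\ast|$ is at most
\begin{equation}\nonumber
\left|\int_{1+D_1}^{X_1+D_1}\Fb\,\right|+\left|\int_{1+D_1^\ast}^{1+D_1}\Fb\,\right|\leq\tau|\delta|+\tau|D_1-D_1^\ast|,
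\end{equation}
because $\Fb$ is nonincreasing and $\tau=\int_0^1\Fb$. So $\xi_0\leq\tau|\delta|+\tau\xi_1$. The $\xi_i$ are stationary and bounded by $1/\mu$, and therefore $\|\xi_1\|_2\leq\frac{\tau}{1-\tau}\|\delta\|_2$. Since $\EX{\delta\,\phi(D_1^\ast)}=0$ and $\phi$ is $1$-Lipschitz, Lemma~\ref{lem:identity} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:margin}
\AG-\AD\geq\left(\frac12-\beta-\frac{\tau}{1-\tau}\right)\EX{\delta^2}.
\end{equation}
For $\tau\leq1/5$, the coefficient is at least $1/20$.
\end{IEEEproof}

In~\cite{tkm}, the minimum age over service time distributions is approached by Pareto service with shape $\alpha\downarrow1$, log-normal service with parameter $\sigma\to\infty$, and Weibull service with shape $\kappa\downarrow0$. We can now identify the best generation process for these distributions.
\begin{framed}
\begin{corollary}
\label{cor:heavy}
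Fix $\lambda$ and $\mu$. Periodic generation is the only optimal process for Pareto service with $\alpha$ close enough to $1$, log-normal service with $\sigma$ large enough, and Weibull service with $\kappa$ small enough.
\end{corollary}
\end{framed}
\begin{IEEEproof}
Take $\lambda=1$. In each of the three limits, $S_0\to0$ in probability~\cite{tkm}, so $\tau\to0$. Theorem~\ref{thm:concave} then covers the Pareto and Weibull cases.

The log-normal density is at most $1/\sigma$ on $[\frac12,\infty)$, and $\Fb(\frac12)\to0$. Differentiating the series for $b$ shows that its Lipschitz constant $\ell$ on $[\frac12,\infty)$ tends to $0$. Also, $B(1)\leq\tau(1+b(1))\to0$. Hence $\phi$ is eventually $1$-Lipschitz, and
\begin{equation}\nonumber
\Gamma\leq\tfrac12\ell\delta^2+B(1)\I_{\{X_1<1/2\}}\leq\left(\tfrac12\ell+4B(1)\right)\delta^2.
\end{equation}
Only these two facts were needed to derive~\eqref{eq:margin}. It therefore holds with $\beta\to0$.
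\end{IEEEproof}

\section{When Determinacy Does Not Minimize Age}
\label{sec:no}
The variable $D_i$ is a minimum of linear functions of the gaps. If two packets can be delivered at the same instant with positive probability, the age has a concave corner, and an optimum cannot lie on it. We first show this effect for a familiar class of distributions, and then use it to shape the optimum.

\subsection{Lattice Service Times}
If each packet is retransmitted every $h$ seconds until it gets through, its service time lies on a lattice.
\begin{framed}
\begin{theorem}
\label{thm:lattice}
Let the service time take the values $a,a+h,a+2h,\ldots$, each with positive probability. If $\lambda h$ is rational, then no cyclic process of rate $\lambda$ is optimal.
\end{theorem}
\end{framed}
\begin{IEEEproof}
Consider a pattern of $n$ gaps. By repeating it, we may assume that its duration $n/\lambda$ equals $mh$ for an integer $m$. Write it twice, as $X_0,\ldots,X_{2n-1}$, and replace $X_0$ by $X_0+s$ and $X_n$ by $X_n-s$. For small $|s|$, this is a cyclic process of rate $\lambda$. Let $f(s)$ be its average age, and $f_i(s)$ the mean of $D_i$ at position $i$ of the pattern. Each $f_i$ is concave. By Lemma~\ref{lem:age},
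\begin{equation}\nonumber
f'(0+)-f'(0-)=\frac{\lambda}{2n}\sum_{i=0}^{2n-1}X_i\left[f_i'(0+)-f_i'(0-)\right].
\end{equation}
With positive probability, $S_0=\cdots=S_{n-1}=a+mh$ and $S_n=a$. On this event, $D_0=a+mh+\min(0,-s)$. So the term $i=0$ is negative, and no term is positive. Hence $s=0$ is not a local minimum of $f$.
\end{IEEEproof}

\subsection{Optimal Processes that Encode Arbitrary Sequences}
Theorem~\ref{thm:lattice} leaves room for a regular optimum, such as time sharing between two other periods. We now construct queues in which every such possibility is excluded.

We first describe how a binary sequence is written into the gaps. Let $\Omega=\Z_3\times\{0,1\}^{\Z}$. For $\omega=(c,x)\in\Omega$, we call $c$ the \emph{color} of $\omega$, and let $T\omega=(c+1,(x_{n+1})_{n\in\Z})$. Set $(w_0,w_1,w_2)=(1,2,4)$ and $N=10^5$. Let $p(n)=2n+1$ for $n\geq0$, and $p(n)=-2n$ for $n<0$. Define
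\begin{equation}\label{eq:code}
e(c,x)=w_c\Big(1+\sum_{n\in\Z}x_nN^{-p(n)}\Big).
\end{equation}
The map $e$ is one-to-one, since it stores $x$ in the base $N$ digits of a real number.

A \emph{subshift} is a nonempty set $\Sigma\subset\{0,1\}^{\Z}$ that is closed in the product topology and is mapped onto itself by the shift. Let $\Omega_\Sigma=\Z_3\times\Sigma$. Given $\eta>0$, we say that a generation process is \emph{$\Sigma$-coded} if, almost surely, there is an $\omega\in\Omega_\Sigma$ with
\begin{equation}\nonumber
X_i=1+\eta\,e(T^i\omega)\quad\text{for all } i\in\Z.
\end{equation}
The $\Sigma$-coded processes correspond to the $T$-invariant probability measures on the compact set $\Omega_\Sigma$. In particular, at least one exists.
\begin{framed}
\begin{theorem}
\label{thm:main}
For every subshift $\Sigma$, there are an $\eta>0$ and a service time distribution on $[1,5]$ with the following property. If $\lambda$ is the rate of some $\Sigma$-coded process, then a generation process of rate $\lambda$ is optimal if and only if it is $\Sigma$-coded.

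The distribution consists of four atoms and a bounded density, and $\pr{S_0=4}$ can be taken arbitrarily close to $1$.
\end{theorem}
\end{framed}
Before giving the proof, we answer the question in the title.
\begin{framed}
\begin{corollary}
\label{cor:entropy}
For every $H_0\in(0,1)$, there are a bounded service time distribution and a rate at which the optimal generation process is unique, and has an entropy of $H_0$ bits per update.
\end{corollary}
\end{framed}
\begin{IEEEproof}
By Krieger's theorem~\cite{krieger,dgs}, every ergodic, invertible, measure preserving transformation of a non-atomic Lebesgue space, with entropy less than one bit, is isomorphic to a binary subshift that has exactly one invariant probability measure. Apply this to an i.i.d. sequence of entropy $H_0$, and call the subshift $\Sigma$ and its measure $m$.

Under any invariant measure on $\Omega_\Sigma$, the color is uniform and $x$ has law $m$. Given the color, the law of $x$ is absolutely continuous with respect to $m$, and invariant under the third power of the shift. Since $m$ is ergodic for that power, this conditional law is $m$. So there is exactly one $\Sigma$-coded process, and it is the only optimal process of its rate. Its entropy is $H_0$, because $e$ is one-to-one.
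\end{IEEEproof}

\textbf{Age of Information vs Packet Delay:} For the mean delay in an FCFS queue, one arrival process is optimal for every service time distribution. Theorem~\ref{thm:main} shows how far the average age in the G/G/$\infty$ queue is from having this property. For deterministic service, Lemma~\ref{lem:age} shows that only periodic generation is optimal. Changing the service times of an arbitrarily small fraction of the packets can make the only optimal process chaotic.

\subsection{Construction and Proof of Theorem~\ref{thm:main}}
The plan is as follows. Varying the gaps by an amount of order $\eta$ costs a convex quadratic form of order $\eta^2$. Near ties between packets $i$ and $i+k$ subtract a convex function of the time between them, which we can design. We use this for $k=1,2,3$, so that the cost of order $\eta^2$ vanishes only on coded sequences and their time reversals. The terms of order $\eta^3$ penalize the reversals, but they also prefer some coded sequences to others. We remove this preference exactly, by a small correction $v$.

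\textbf{Penalties:} For a nonempty compact set $K\subset\mathbb{R}$, let $W_K=0$ on $K$. On each bounded component $(u_1,u_2)$ of the complement, let
\begin{equation}\nonumber
W_K(u)=\frac{(u-u_1)^2(u_2-u)^2}{2(u_2-u_1)^2},
\end{equation}
and on the two unbounded components let $W_K=\frac12\dist(\cdot,K)^2$. Then $\frac18\dist(\cdot,K)^2\leq W_K\leq\frac12\dist(\cdot,K)^2$. So $W_K'=0$ on $K$. As $|W_K''|\leq1$ off $K$, the derivative $W_K'$ is $1$-Lipschitz on $\mathbb{R}$. For $k=1,2,3$, let
\begin{equation}\nonumber
K_k=\left\{e(\omega)+\cdots+e(T^{k-1}\omega):\omega\in\Omega_\Sigma\right\}\subset[0,8].
\end{equation}

\textbf{Packet types:} Each packet is \emph{regular}, \emph{$k$-fast}, or \emph{$k$-slow}, for some $k\in\{1,2,3\}$. The \emph{nominal} service times of these types are
\begin{equation}\nonumber
4,\qquad 4+\tfrac k4-k,\qquad 4+\tfrac k4,
\end{equation}
respectively. The nominal delivery time of packet $l\geq0$ is $l$ plus its nominal service time. Let $J$ be the largest $l$ at which this is minimal. Note that $J\leq3$. Let $E_k$ be the event that packet $k$ is $k$-fast, and every other packet $l\geq1$ has a nominal delivery time above $4+k/4$.

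Each fast type has probability $\epsilon\leq1/10$. Suppose for a moment that all other packets are regular. In this situation, let $\pi_k=\pr{E_k}>0$, $q_l=\pr{J=l}$, and $P_k=q_{k-1}-q_k$. Listing the cases gives
\begin{equation}\nonumber
q_1=\epsilon(2-5\epsilon),\quad q_2=\epsilon(1-2\epsilon)(1-3\epsilon),\quad q_3=0.
\end{equation}
Hence $0<P_k\leq1$ for $k=1,2,3$, and $P_1\geq1/2$. Define
\begin{equation}\nonumber
V_k=\tfrac12P_k\left(W_{K_k}+W_{[0,8]}\right),
\end{equation}
so that
\begin{equation}\label{eq:V}
\tfrac{1}{16}P_k\dist(\cdot,K_k)^2\leq V_k\leq\dist(\cdot,K_k)^2.
\end{equation}

\textbf{Service time distribution:} We write $C^{1,1}$ for functions with a Lipschitz gradient, and $\|f\|=\sup|f|+\sup|\nabla f|+\operatorname{Lip}(\nabla f)$. Let $\mathcal V$ be the Banach space of $C^{1,1}$ functions on $\mathbb{R}$ that vanish outside $[0,8]$. For $v\in\mathcal V$, let
\begin{equation}\label{eq:psi}
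\psi_k(u)=\tfrac12P_ku^2-V_k(u)-\I_{\{k=1\}}v(u)+\ell_k(u),
\end{equation}
where $\ell_k$ is the affine function that makes $\psi_k$ vanish for $u\leq0$. Then $\psi_k''$ is bounded and vanishes outside $[0,8]$. Neither $\ell_k$ nor $\int\psi_k''$ depends on $v$. If $\|v\|\leq1/4$, then $\psi_k''\geq0$ almost everywhere.

For such a $v$ and small $\eta$, define $F_S$ as follows. A $k$-slow packet has service time $4+k/4+\eta U$, with $U\in[0,8]$ and
\begin{equation}\nonumber
\pr{k\text{-slow},\ U\in du}=\frac{\eta}{\pi_k}\,\psi_k''(u)\,du.
\end{equation}
Each fast type has probability $\epsilon$, and the regular type has the remaining probability. Fast and regular packets have their nominal service times. We take $\eta$ so small that the slow types have total probability at most $\epsilon$, and $8\eta\leq\gamma\triangleq1/100$.

From here on, $C$ and the constants in $O(\cdot)$ may depend on $\epsilon$, but not on $\eta$. For a stationary gap sequence $X$, define
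\begin{equation}\nonumber
L_\nu(X)=\EX{\tfrac12X_0^2+X_0D_0-\nu X_0}.
\end{equation}
We write $y_i=(X_i-1)/\eta$ and $s_k=y_1+\cdots+y_k$. The first lemma gives $L_\nu$ exactly, when the gaps are near $1$.
\begin{framed}
\begin{lemma}
\label{lem:expand}
Let $\eta$ be small enough and $\|v\|\leq1/4$. There are constants $c_0$ and $\nu$, with $|\nu-5|\leq100\epsilon$, such that every stationary gap sequence in $[1-\gamma,1+\gamma]$ satisfies
\begin{equation}\nonumber
L_\nu(X)=c_0+\eta^2\,\mathbb{E}\Big[\sum_{k=1}^3V_k(s_k)+v(y_1)+\eta\Phi_v\Big],
\end{equation}
where $\Phi_v=\Phi_v(y_0,\ldots,y_3)$ is given by
\begin{equation}\nonumber
\Phi_v=\sum_{l=1}^3a_ly_0y_l-\sum_{k=1}^3\Big(\frac{r_k-1}{\eta}+r_ky_0\Big)\psi_k(s_k).
\end{equation}
The numbers $a_l=O(1)$ and $r_k=1+O(\eta)$ do not depend on $v$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:expand}.
\end{IEEEproof}

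The next lemma excludes gaps that are far from $1$.
\begin{framed}
\begin{lemma}
\label{lem:clip}
There is an absolute constant $\epsilon_0>0$ such that the following holds for $\epsilon\leq\epsilon_0$. Suppose that $S_0\in[1,5]$, $\pr{S_0\neq4}\leq4\epsilon$, and $|\nu-5|\leq100\epsilon$. Let $\Xb_i$ be the point of $[1-\gamma,1+\gamma]$ nearest to $X_i$. Then
\begin{equation}\nonumber
L_\nu(X)\geq L_\nu(\Xb)+\tfrac{\gamma}{2}\,\EX{|X_0-\Xb_0|}.
\end{equation}
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:clip}.
\end{IEEEproof}

The third lemma is the key step. It says that a function of a single gap can cancel any $C^{1,1}$ function of four consecutive gaps, up to second order, along all coded sequences at once.
\begin{framed}
\begin{lemma}
\label{lem:correct}
There is a bounded linear map $\mathcal L:C^{1,1}([0,5]^4)\to\mathcal V$ such that $H(y_0,\ldots,y_3)=\Phi(y_0,\ldots,y_3)+(\mathcal L\Phi)(y_1)$ satisfies
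\begin{multline}\nonumber
\Big|\sum_{j=0}^{n-3}H(y_j,\ldots,y_{j+3})\Big|\\
\leq C\|\Phi\|\Big(1+\sum_{j=0}^n\big(y_j-e(T^j\omega)\big)^2\Big),
\end{multline}
for all $\Phi$, all $n\geq3$, all $\omega\in\Omega$, and all $y_0,\ldots,y_n\in[0,5]$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:correct}.
\end{IEEEproof}

We can now choose $v$. The formula in Lemma~\ref{lem:expand} defines $\Phi_v$ for every $v\in\mathcal V$. The map $v\mapsto\Phi_v$ is affine, and $\|\Phi_v\|\leq C(1+\|v\|)$ on $[0,5]^4$. For small $\eta$, the map $v\mapsto\eta\mathcal L\Phi_v$ is therefore a contraction of $\mathcal V$. Let $v$ be its fixed point. Then $\|v\|=O(\eta)$, so $\|v\|\leq1/4$ for small $\eta$, and
\begin{equation}\label{eq:H}
v(y_1)+\eta\Phi_v=\eta H,\quad\text{where } H=\Phi_v+(\mathcal L\Phi_v)(y_1).
\end{equation}
\begin{framed}
\begin{lemma}
\label{lem:rigid}
For $\eta$ small enough, every bounded stationary real sequence $(y_i)$ satisfies
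\begin{equation}\nonumber
\mathbb{E}\Big[\sum_{k=1}^3V_k(s_k)+\eta H(y_0,\ldots,y_3)\Big]\geq0.
\end{equation}
Equality holds if and only if, almost surely, there is an $\omega\in\Omega_\Sigma$ with $y_i=e(T^i\omega)$ for all $i$.
\end{lemma}
\end{framed}
\begin{IEEEproof}
See Appendix~\ref{pf:rigid}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Choose any $0<\epsilon\leq\min(\epsilon_0,1/10)$, then $\eta$ small enough, and then $v$ as above. The resulting $F_S$ has the stated form, with $\pr{S_0=4}\geq1-4\epsilon$. For any generation process, apply Lemma~\ref{lem:clip}, and then apply Lemma~\ref{lem:expand},~\eqref{eq:H}, and Lemma~\ref{lem:rigid} to $\Xb$. This gives $L_\nu(X)\geq c_0$. Since coded gaps lie in $[1-\gamma,1+\gamma]$, equality holds if and only if the process is $\Sigma$-coded. By Lemma~\ref{lem:age},
\begin{equation}\nonumber
\AG=\nu+\lambda L_\nu(X)\geq\nu+\lambda c_0,
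\end{equation}
with the same condition for equality. The right side depends on the process only through its rate, which proves the theorem.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
We minimized the average age of the G/G/$\infty$ queue over all stationary generation processes of a given rate. Periodic generation is always within half a period of the minimum, and it attains the minimum for sufficiently heavy tailed Pareto, log-normal, and Weibull service. In general, however, the optimum need not be regular. For suitable service time distributions and rates, it encodes any prescribed binary subshift, and it can be unique and have positive entropy.

Two questions remain open. First, we have not shown that part 2 of Theorem~\ref{thm:concave} holds without the bound on $\tau$, although we expect it to. Second, Theorem~\ref{thm:main} uses a finely tuned distribution, and we make no claim that its conclusion survives a perturbation. For expanding maps, a generic Lipschitz cost is optimized by a periodic orbit~\cite{contreras}. It would be of interest to know whether, for a generic service time distribution, age is minimized by time sharing between cyclic processes.

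\appendix

\subsection{Proof of Lemma~\ref{lem:expand}}
\label{pf:expand}
Measure time from the generation of packet $0$. Packet $0$ is delivered before time $5$, and every packet $l\geq4$ after time $5$. The delivery times of packets $0,\ldots,3$ differ from their nominal values by at most $4\gamma$, while distinct nominal values differ by at least $1/4$. So the minimum in $D_0$ is attained by a packet whose nominal delivery time is minimal.

The nominal delivery time has fractional part $0$ for a regular packet, and $k/4$ for a $k$-fast or $k$-slow packet. Two packets of the same type never tie. A nominal tie therefore involves exactly two packets, a $k$-slow packet $i$ and a $k$-fast packet $i+k$. If the tie is at the minimum, then $i=0$, because $i+4+k/4>5$ for $i\geq1$. So the minimum is tied exactly when, for some $k$, packet $0$ is $k$-slow and $E_k$ occurs. In that case $J=k$, and
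\begin{equation}\nonumber
D_0=X_1+\cdots+X_J+S_J-\eta\,(s_k-U)^+.
\end{equation}
If there is no tie, the same holds without the last term.

Let $\theta_l=\pr{J\geq l}$, $r_k=\pr{E_k}/\pi_k$, and $c_1=\EX{J+S_J}$, all computed under $F_S$. The event $E_k$ is independent of packet $0$, and $\int(s-u)^+\psi_k''(u)du=\psi_k(s)$. Hence
\begin{equation}\nonumber
\EX{D_0\mid X}=c_1+\eta\sum_{l=1}^3\theta_ly_l-\eta^2\sum_{k=1}^3r_k\psi_k(s_k).
\end{equation}
The numbers $\theta_l$ and $r_k$ are polynomials in the probabilities of the slow types. These probabilities are $O(\eta)$, and do not depend on $v$. So $r_k=1+O(\eta)$ and $\theta_l=\theta_l^0+\eta a_l$, where $\theta_l^0=\sum_{k\geq l}q_k$ and $a_l=O(1)$.

Substituting $X_0=1+\eta y_0$ and using stationarity,
\begin{multline}\label{eq:exp}
L_0(X)=\tfrac12+c_1+\Big(1+c_1+\sum_l\theta_l\Big)\EX{X_0-1}\\
+\eta^2\,\mathbb{E}\Big[\tfrac12y_0^2+\sum_l\theta_l^0y_0y_l-\sum_k\psi_k(s_k)+\eta\Phi_v\Big].
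\end{multline}
Since $\sum_kkP_k=1$ and $\sum_k(k-l)^+P_k=\theta_l^0$, stationarity also gives
\begin{equation}\nonumber
\mathbb{E}\Big[\tfrac12y_0^2+\sum_l\theta_l^0y_0y_l\Big]=\sum_k\tfrac12P_k\EX{s_k^2}.
\end{equation}
Insert this and~\eqref{eq:psi} in~\eqref{eq:exp}. The functions $\ell_k$ contribute an affine function of $\EX{X_0}$ with slope $O(\eta)$. We obtain the stated identity, with $\nu=1+c_1+\EX{J}+O(\eta)$.

Finally, packets $0,\ldots,3$ are all regular with probability at least $1-16\epsilon$. So $|c_1-4|\leq48\epsilon$ and $\EX{J}\leq48\epsilon$, and $|\nu-5|\leq100\epsilon$ for small $\eta$.

\subsection{Proof of Lemma~\ref{lem:clip}}
\label{pf:clip}
Let $z_i=X_i-\Xb_i$ and $g(X)=\EX{D_0\mid X}+1-\nu$. Then
\begin{equation}\nonumber
L_\nu(X)=\EX{\tfrac12(X_0-1)^2+X_0\,g(X)}-\tfrac12,
\end{equation}
and therefore
\begin{multline}\label{eq:clip}
L_\nu(X)-L_\nu(\Xb)=\EX{\gamma|z_0|+\tfrac12z_0^2+z_0\,g(\Xb)}\\
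+\EX{X_0\big(g(X)-g(\Xb)\big)}.
\end{multline}
With the gaps $\Xb$, we have $D_0=4$ whenever $S_0=\cdots=S_3=4$. Hence $|g(\Xb)|\leq150\epsilon$.

Fix an integer $n\geq960/\gamma$, and let $\mathcal A=\{X_1+\cdots+X_n\leq4\}$. Outside $\mathcal A$, the minimum defining $D_0$ for the gaps $X$ is attained at some $l<n$. Replacing $X$ by $\Xb$ then increases $D_0$ by at most $\sum_{l=1}^n|z_l|$, and does not increase it if $S_0=\cdots=S_{n-1}=4$. On $\mathcal A$, the increase is at most $4$. Thus
\begin{equation}\nonumber
g(X)-g(\Xb)\geq-4n\epsilon\sum_{l=1}^n|z_l|-4\,\I_{\mathcal A}.
\end{equation}
Since $X_0\leq2+|z_0|$, we have $\EX{X_0|z_l|}\leq\EX{2|z_0|+z_0^2}$. Next, $X_0\leq2\min(X_0,1)+z_0^+$ and $4z_0^+\leq\frac14z_0^2+16\,\I_{\{X_0>1\}}$. So
\begin{equation}\nonumber
4X_0\I_{\mathcal A}\leq\tfrac14z_0^2+24\min(X_0,1)\,\I_{\mathcal A}.
\end{equation}
On $\mathcal A$, we have $\sum_{l=1}^n|z_l|\geq(1-\gamma)n-4\geq n/2$. Shifting the $l$th term by $l$ places gives
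\begin{multline}\nonumber
\EX{\min(X_0,1)\,\I_{\mathcal A}}\\
\leq\frac2n\,\mathbb{E}\Big[|z_0|\sum_{l=1}^n\min(X_{-l},1)\,\I_{\{X_{-l+1}+\cdots+X_0\leq4\}}\Big].
\end{multline}
In the inner sum, the last nonzero term is at most $1$, and the others add up to at most $4$. The right side is therefore at most $\frac{10}{n}\EX{|z_0|}$.

Collecting these bounds,~\eqref{eq:clip} is at least
\begin{equation}\nonumber
\Big(\gamma-\frac{240}{n}-(150+8n^2)\epsilon\Big)\EX{|z_0|}+\Big(\frac14-4n^2\epsilon\Big)\EX{z_0^2}.
\end{equation}
Since $240/n\leq\gamma/4$, the result follows for small enough $\epsilon_0$.

\subsection{Proof of Lemma~\ref{lem:correct}}
\label{pf:correct}
Every step below is linear in $\Phi$, so we state the bounds for $\|\Phi\|\leq1$. Let $\vartheta=N^{-2}$. For distinct points of $\Omega$, set $d(\omega,\omega')=1$ if the colors differ, and otherwise $d(\omega,\omega')=\vartheta^m$, where $m=\min\{|n|:x_n\neq x_n'\}$. The maps $T$ and $T^{-1}$ are Lipschitz in this metric. By~\eqref{eq:code},
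\begin{equation}\label{eq:bilip}
C^{-1}d(\omega,\omega')\leq|e(\omega)-e(\omega')|\leq C\,d(\omega,\omega').
\end{equation}
Write $e_j=e(T^j\omega)$ and $K=e(\Omega)$. We call $(e_j)$ the coded sequence of $\omega$.

\textbf{1. Removing the gradient:} The derivative of the formal sum $\sum_j\Phi(y_j,\ldots,y_{j+3})$ with respect to $y_0$, at the coded sequence of $\omega$, is
\begin{equation}\nonumber
g(\omega)=\sum_{i=0}^3(\partial_i\Phi)(e_{-i},\ldots,e_{3-i}).
\end{equation}
By~\eqref{eq:bilip}, $g\circ e^{-1}$ is Lipschitz on $K$. Extend it linearly across the bounded components of the complement of $K$, and as a constant on the unbounded ones. Let $v_1(u)$ be minus the integral of this extension from $0$ to $u$, and let $\Phi^{(1)}=\Phi+v_1(y_1)$.

All partial derivatives of the formal sum of $\Phi^{(1)}$ now vanish at every coded sequence. So, for any summable perturbation $y_j=e_j+z_j$ that stays in $[0,5]$, Taylor's theorem gives
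\begin{multline}\label{eq:taylor}
\Big|\sum_{j\in\Z}\big[\Phi^{(1)}(y_j,\ldots,y_{j+3})-\Phi^{(1)}(e_j,\ldots,e_{j+3})\big]\Big|\\
\leq C\sum_jz_j^2.
\end{multline}

\textbf{2. Regrouping the sum:} Let $f(\omega)=\Phi^{(1)}(e_0,\ldots,e_3)$, which is Lipschitz on $\Omega$. We construct a function $R$, with $|R|\leq C$, such that
\begin{align}
|R(\omega)-R(\omega')|&\leq C\,d(\omega,\omega')^2,\label{eq:R1}\\
\Big|\sum_{j=0}^n(f-R)(T^j\omega)\Big|&\leq C,\label{eq:R2}
\end{align}
for all $\omega$, $\omega'$, and $n$.

Let $\mathbf 0$ be the zero sequence. If $x$ has finitely many ones, the series
\begin{equation}\nonumber
\mathcal E(c,x)=\sum_{j\in\Z}\left[f(T^j(c,x))-f(c+j,\mathbf 0)\right]
\end{equation}
converges geometrically, and $\mathcal E\circ T=\mathcal E$. For any $\omega=(c,x)$, let $\mathcal E_{i,j}$ be the value of $\mathcal E$ after all bits of $x$ outside $[i,j]$ are set to zero. Thus $\mathcal E_{i,j}=0$ for $i>j$. For $m\geq0$, define
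\begin{equation}\nonumber
\Psi_m(\omega)=\mathcal E_{0,m}-\mathcal E_{1,m}-\mathcal E_{0,m-1}+\mathcal E_{1,m-1}.
\end{equation}

We claim that $|\Psi_m|\leq C\vartheta^m$. This is clear for $m=0$, and $\Psi_m=0$ unless $x_0=x_m=1$. In the remaining case, since $e$ is affine in $x$, the four coded sequences involved have the form $y$, $y+\alpha$, $y+\beta$, and $y+\alpha+\beta$, where
\begin{equation}\nonumber
0\leq\alpha_j\leq4\vartheta^{|j|},\qquad0\leq\beta_j\leq4\vartheta^{|j-m|}.
\end{equation}
Replace $\alpha_j$ by $0$ for $j\geq m/2-2$, and $\beta_j$ by $0$ for $j\leq m/2+2$. The squares of the removed entries add up to at most $C\vartheta^m$. By~\eqref{eq:taylor}, each of the four sums changes by at most $C\vartheta^m$. After the replacement, no window of four consecutive indices meets the supports of both $\alpha$ and $\beta$. The alternating combination of the four sums then vanishes term by term, which proves the claim.

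Now let
\begin{equation}\nonumber
R(\omega)=f(c,\mathbf 0)+\sum_{m\geq0}\Psi_m\big(T^{-\lfloor m/2\rfloor}\omega\big).
\end{equation}
The $m$th term depends only on $c$ and on the bits $x_n$ with $|n|\leq(m+1)/2$. If $d(\omega,\omega')=\vartheta^k<1$, only the terms with $m\geq2k-1$ can differ. This gives~\eqref{eq:R1}.

If $x$ has finitely many ones, the sum $\sum_j\sum_m\Psi_m(T^j\omega)$ telescopes, first in $m$ and then in $j$, to $\mathcal E(\omega)$. Hence $\sum_{j\in\Z}(f-R)(T^j\omega)=0$ for such $\omega$. For a general $\omega$, apply this to the point $\omega'$ obtained by setting the bits outside $[0,n]$ to zero. The function $f-R$ is Lipschitz, and vanishes at each $(c,\mathbf 0)$. So the terms for $\omega'$ with $j\notin[0,n]$ add up to $O(1)$. For $j\in[0,n]$, the terms for $\omega$ and $\omega'$ differ by at most $C\vartheta^{\min(j,n-j)}$. This proves~\eqref{eq:R2}.

\textbf{3. Removing the sum:} Let $v_2=-R\circ e^{-1}$ on $K$. On each bounded component of the complement, extend $v_2$ by the cubic that has zero slope at both ends. On the unbounded components, extend it as a constant. By~\eqref{eq:bilip} and~\eqref{eq:R1}, we have $|v_2''|\leq C$ off $K$, and $|v_2(u')-v_2(u)|\leq C(u'-u)^2$ for $u\in K$ and all real $u'$. So $v_2'=0$ on $K$, and $v_2'$ is $C$-Lipschitz.

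Let $\mathcal L\Phi=\chi\cdot(v_1+v_2)$, where $\chi$ is a fixed smooth function that equals $1$ on $[\frac12,6]$ and vanishes outside $[0,8]$. Then $\|\mathcal L\Phi\|\leq C$. Expand $\sum_{j=0}^{n-3}H(y_j,\ldots,y_{j+3})$ around the coded sequence of $\omega$. The constant term is $O(1)$, by~\eqref{eq:R2}. By step 1, and since $v_2'=0$ on $K$, the linear terms vanish except at the three indices at each end, where they are $O(1)$. The remainder is at most $C\sum_j(y_j-e_j)^2$. This proves the lemma.

\subsection{Proof of Lemma~\ref{lem:rigid}}
\label{pf:rigid}
We keep the notation of Appendix~\ref{pf:correct}. Let $H_j=H(y_j,\ldots,y_{j+3})$ and
\begin{equation}\nonumber
\rho_j=\max_{k=1,2,3}\dist(y_j+\cdots+y_{j+k-1},K_k).
\end{equation}
Call $j$ \emph{good} if $\rho_j\leq1/N$, and \emph{bad} otherwise. For a good $j$, choose $\omega_j=(c_j,x^j)\in\Omega_\Sigma$ with $|y_j-e(\omega_j)|\leq\rho_j$. Then $|y_j-w_{c_j}|\leq6/N$.

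Every point of $K_3$ is within $8/N$ of $7$. The weights $w_{c_j}$ at three consecutive good indices must therefore add up to $7$, and so they are $1$, $2$, and $4$ in some order. Consequently, along a run of consecutive good indices, the color either always increases by $1$ or always decreases by $1$. We call the run \emph{forward} or \emph{backward}, accordingly.

\textbf{1. Forward runs:} Let $0,\ldots,n$ be a forward run, with $n\geq3$. We first show that, for $0\leq j<n$,
\begin{equation}\label{eq:pseudo}
d(T\omega_j,\omega_{j+1})\leq C(\rho_j+\rho_{j+1}).
\end{equation}
There is an $\omega'=(c',x')\in\Omega_\Sigma$ such that the numbers $e(\omega_j)+e(\omega_{j+1})$ and $e(\omega')+e(T\omega')$ differ by at most $2\rho_j+\rho_{j+1}\leq3/N$. They are within $7/N$ of the integers $w_{c_j}+w_{c_j+1}$ and $w_{c'}+w_{c'+1}$, which must then be equal. The three possible values $3$, $6$, $5$ are distinct, so $c'=c_j\triangleq c$.

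The base $N$ digits of the two numbers in position $p(m)$ are
\begin{equation}\nonumber
w_cx^j_m+w_{c+1}x^{j+1}_m\quad\text{and}\quad w_cx'_m+w_{c+1}x'_{m+1}.
\end{equation}
Each digit determines both of its bits. If the digits agree in positions $p(m)$ and $p(m+1)$, then $x^{j+1}_m=x'_{m+1}=x^j_{m+1}$. So $x^{j+1}_m\neq x^j_{m+1}$ implies that the digits differ in some position at most $2|m|+3$. As all digits are at most $6$, the two numbers then differ by at least $\frac12N^{-3}\vartheta^{|m|}$. This proves~\eqref{eq:pseudo}.

Let $\omega$ have the color of $\omega_0$, and the bits $x_j=x^j_0$ for $0\leq j\leq n$ and $x_j=0$ otherwise. Suppose that $x^j_m\neq x_{j+m}$ for some $j\in[0,n]$. If $j+m\notin[0,n]$, then $|m|>\min(j,n-j)$. Otherwise, the bit $x^i_{j+m-i}$ changes as $i$ moves from $j$ to $j+m$, say between $i$ and $i+1$. Then~\eqref{eq:pseudo} gives $\vartheta^{|j+m-i|}\leq C(\rho_i+\rho_{i+1})$, and $|m|=|i-j|+|j+m-i|$. The two cases together yield
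\begin{equation}\nonumber
d(\omega_j,T^j\omega)\leq\vartheta^{\min(j,n-j)}+C\max_{0\leq i\leq n}\vartheta^{|i-j|}\rho_i.
\end{equation}
Square this, sum over $j$, and use~\eqref{eq:bilip}. By Lemma~\ref{lem:correct},
\begin{equation}\label{eq:fwd}
\Big|\sum_{j=0}^{n-3}H_j\Big|\leq C\Big(1+\sum_{j=0}^n\rho_j^2\Big).
\end{equation}

\textbf{2. Backward runs:} Let $0,\ldots,n$ be a backward run, and let $H_j'$ be computed from the reversed sequence $y_j'=y_{n-j}$. Step 1 used only the order of the colors and the distances to $K_1$ and $K_2$. So the bound~\eqref{eq:fwd} holds for $\sum_jH_j'$.

We compare the two sums. A term of the form $y_0y_l$, or a function of a single sum of consecutive variables, has the same total in both directions, up to $O(1)$ from the ends. By~\eqref{eq:psi},~\eqref{eq:H}, $\|v\|=O(\eta)$, and $r_k=1+O(\eta)$, the function $H$ on $[0,5]^4$ consists of such terms plus
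\begin{equation}\nonumber
Q+y_0\sum_kV_k(s_k)+O(\eta),\qquad Q\triangleq-\tfrac12y_0\sum_kP_ks_k^2.
\end{equation}
By~\eqref{eq:V}, the middle term is at most $15/N^2$ on any window in the run, in either direction. The gradient of $Q$ has $\ell^1$ norm at most $525$ on $[0,5]^4$. So replacing each $y_j$ by $w_{c_j}$ changes $Q$ by at most $3150/N$ per window.

It remains to sum $Q$ over one period of the exact patterns. There, $y_0s_2^2=y_0(7-y_0)^2$ and $y_0s_3^2=49y_0$, whose totals do not depend on the direction. The total of $y_0y_1^2$ is $40$ for the pattern $1,2,4$, and $34$ for the pattern $4,2,1$. The backward direction is therefore more costly by $3P_1\geq3/2$ for every three windows. Since $N=10^5$, we obtain, for small $\eta$,
\begin{equation}\label{eq:bwd}
\sum_{j=0}^{n-3}H_j\geq\frac n4-C\Big(1+\sum_{j=0}^n\rho_j^2\Big).
\end{equation}

\textbf{3. Summing over runs:} The functions $\psi_k$ grow at most linearly, so $|H|\leq C(1+\sum_{i=0}^3y_i^2)$ on $\mathbb{R}^4$. Also, $|y_i|\leq5+\rho_i$. If the window $j,\ldots,j+3$ contains a bad index, it follows that $|H_j|\leq C\sum_{i=j}^{j+3}\rho_i^2$.

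Split the good indices in $[0,M]$ into maximal runs. There are at most $1+N^2\sum_{j=0}^M\rho_j^2$ of them. Let $\mathcal B_j$ be the event that $j,\ldots,j+3$ is a backward run. By~\eqref{eq:fwd} and~\eqref{eq:bwd},
\begin{equation}\nonumber
\sum_{j=0}^{M-3}H_j\geq\frac14\sum_{j=0}^{M-3}\I_{\mathcal B_j}-C\Big(1+\sum_{j=0}^M\rho_j^2\Big).
\end{equation}
Take expectations, divide by $M$, and let $M\to\infty$. Together with~\eqref{eq:V}, this gives
\begin{multline}\nonumber
\mathbb{E}\Big[\sum_kV_k(s_k)+\eta H(y_0,\ldots,y_3)\Big]\\
\geq\Big(\tfrac1{16}\min_kP_k-C\eta\Big)\EX{\rho_0^2}+\frac\eta4\,\pr{\mathcal B_0}.
\end{multline}
For small $\eta$, both coefficients are positive, which proves the inequality.

If equality holds, then almost surely $\rho_j=0$ for all $j$, and there is no backward run. By~\eqref{eq:pseudo}, $\omega_{j+1}=T\omega_j$ for all $j$, and so $y_j=e(T^j\omega_0)$ with $\omega_0\in\Omega_\Sigma$. Conversely, for such sequences every $V_k(s_k)$ is zero, and the partial sums of the $H_j$ are uniformly bounded by Lemma~\ref{lem:correct}. By stationarity, each $H_j$ has mean zero, and equality holds.

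\end{document}
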